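# No-Substitution Clustering with Near-Optimal Center Complexity for Every Symmetric Dissimilarity and Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In no-substitution clustering, each point of a stream either becomes a permanent center on arrival or is lost. Bhattacharjee and Imola (2021) gave a 9-approximation for Euclidean $k$-means whose number of centers is within a factor $O(k\log k\log^2 n)$ of the number that the worst ordering of the same dataset forces. We show that this kind of optimality does not depend on geometry.

For every symmetric dissimilarity and every factor $\alpha>0$, we give a $(1+\varepsilon)\alpha$-approximation whose expected number of centers is within $\mathrm{poly}(\log n,1/\varepsilon)$ of what any $\alpha$-approximation needs on the worst ordering of the same dataset. No triangle inequality is assumed, and the overhead depends on neither $k$ nor the aspect ratio. The stream may be arbitrary but must be fixed in advance. The algorithm stores no unselected point. It queries the offline optimum only on selected points and the current point, and a $\gamma$-approximate offline solver costs a factor $\gamma$ in the approximation.

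The same guarantee holds for column subset selection, and for every monotone loss if points are charged on arrival. If points are charged at the end, then for every monotone loss the square of the optimal number of centers suffices, up to similar factors and given unbounded memory and computation. The square is necessary up to logarithms, already for one cluster under the Kullback–Leibler divergence.

**Keywords:** no-substitution clustering; instance optimality; non-metric clustering; column subset selection; online algorithms.

## 1. Introduction

A no-substitution algorithm reads a stream of unknown length and decides at once whether each point becomes a center. It must keep the clustering cost within a factor $\alpha$ of the offline optimum while selecting few centers. Some streams force it to select almost everything, so worst-case bounds say little. The useful question is how many centers a given dataset requires when its order is arbitrary, and whether one algorithm comes close to that number on all datasets.

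Bhattacharjee and Moshkovitz (2020) and Bhattacharjee and Imola (2021) answered this for Euclidean $k$-means, at approximation factors $O(k^3)$ and $9$ and up to factors of $k$ and $\log n$. Their obstruction is a sequence of points, each far from its predecessors. Their algorithms rely on the triangle inequality, which makes a typical member of a cluster a good center for it.

Both sides of this argument fail outside that regime. Without the triangle inequality, a typical member of a cluster can be a useless center. Even in Euclidean space, when $\alpha<2$ a dataset can require $\Omega(n)$ centers while containing no long sequence of this type (Section 2). We identify the missing obstruction and give an algorithm that nearly matches it.

### 1.1. Summary of Our Results

A *monotone loss* $\ell(x,S)\in[0,\infty]$ vanishes when $x\in S$ and does not increase when $S$ grows. Two examples will be important.

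- A *dissimilarity loss* is $\ell(x,S)=\min_{s\in S}d(x,s)$, where $d\ge0$ and $d(x,x)=0$. It is *symmetric* if $d(x,y)=d(y,x)$.
- The *span loss* is the squared Euclidean distance from $x$ to $\mathrm{span}(S)$.

A *benchmark* is a function
$$B(Y)=\inf_{g\in\mathcal G}\sum_{y\in Y}g(y),$$
where $\mathcal G$ is a fixed nonempty family of finite nonnegative functions. For example, let $\mathcal L_k$ be the optimal cost of $k$ centers from a fixed ambient set, or the optimal rank-$k$ error. Then $B=\alpha\mathcal L_k$ is a benchmark for every $\alpha>0$, so the approximation factor is part of $B$. Our algorithms use a deterministic oracle $\hat B$ with $B\le\hat B\le\gamma B$. An exact solver gives $\gamma=1$.

Let $S_t$ be the selected set after $x_t$ is processed. The *final cost* is $\sum_t\ell(x_t,S_n)$, the usual no-substitution objective. The *arrival cost* is $\sum_t\ell(x_t,S_t)$, which is at least as large.

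An algorithm is *valid* if, on every stream $X$, its final cost is at most $B(X)$ with probability at least $0.95$. Define
$$\mathrm{Opt}(X)=\inf_{\text{valid algorithms}}\ \max_{\text{orderings of }X}\ \mathbb E|S|.$$
Define $\mathrm{Opt}^{\mathrm{arr}}(X)\ge\mathrm{Opt}(X)$ in the same way using arrival cost. The infimum includes algorithms designed for $X$, with unlimited memory and time.

In the following statements, $n=|X|$, $\varepsilon\in(0,1]$ and $\Lambda=\log_2(2n/\varepsilon)$. The algorithms do not know $n$.

**Theorem 1** *For every monotone loss and benchmark, there is a no-substitution algorithm with the following properties on every stream $X$.*

1. *(Approximation Factor) With probability at least $0.95$, its arrival cost, and hence its final cost, is at most $(1+\varepsilon)\gamma B(X)$.*
2. *(Center Complexity) The expected number of centers is at most*
   - *$O(\varepsilon^{-5}\Lambda^6)\cdot\mathrm{Opt}(X)$ for every symmetric dissimilarity loss;*
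   - *$O(\varepsilon^{-5}\Lambda^8)\cdot\mathrm{Opt}(X)$ for the span loss;*
   - *$O(\varepsilon^{-5}\Lambda^6)\cdot\mathrm{Opt}^{\mathrm{arr}}(X)$ for every monotone loss.*
3. *(Auxiliary Memory) Besides the centers, it stores $O(1/\varepsilon)$ labels per center and $O(\varepsilon^{-2}\Lambda)$ numbers. For each point it makes $O(1/\varepsilon)$ loss evaluations and $O(\varepsilon^{-2}\Lambda^3)$ oracle calls. These involve only centers and the current point.*

All hidden constants are absolute. The algorithm runs in polynomial time whenever the loss and the oracle do. For column subset selection, the oracle is a singular value decomposition. For Euclidean $k$-means, a constant $\gamma$ is available in polynomial time (Kanungo et al., 2004).

The remaining case is final cost under a general loss, and there the answer is different. Let $\mathrm{Comp}(X)$ be the least $h$ such that every $Y\subseteq X$ has a subset $T$ of size at most $h$ with $\sum_{y\in Y}\ell(y,T)\le B(Y)$. This offline quantity plays the role of $k$. For Euclidean $k$-means with $\alpha\ge2$, it is at most $k$.

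**Theorem 2** *Fix any monotone loss and benchmark. Given an integer $h\ge\max(1,\mathrm{Comp}(X))$, an algorithm that stores no unselected point achieves final cost at most $(1+\varepsilon)\gamma B(X)$ with probability at least $0.95$. It always selects $O(h\,\varepsilon^{-2}\Lambda^3)\cdot\mathrm{Opt}(X)$ centers.*

*With exact access to $B$ and unbounded memory and computation, $h$ need not be given, and $O(\varepsilon^{-2}\Lambda^3)\cdot\mathrm{Opt}(X)^2$ centers suffice.*

**Theorem 3** *Let $d(x,y)=\mathrm{KL}(x\|y)$ on positive probability vectors in $\mathbb R^{n+1}$, and let $B=4\mathcal L_1$. Fix $\beta\ge4$ and let $n$ be sufficiently large. Suppose an algorithm has final cost at most $\beta\mathcal L_1$ with probability at least $0.95$ on every stream. Then there is a stream $X$ of $n$ points on which $\mathbb E|S|\ge n/4$, although $\mathrm{Opt}(X)=O_\beta(\sqrt n\log n)$.*

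Thus the triangle inequality can be dropped from the final-cost guarantee, but symmetry cannot simply be dropped as well.

| Algorithm | Loss | Approximation | Centers / lower bound | Extra points stored |
|---|---|---|---|---|
| Bhattacharjee–Moshkovitz | Euclidean $k$-means | $O(k^3)$ | $\mathrm{poly}(k,\log n)$ | $n$ |
| Bhattacharjee–Imola | Euclidean $k$-means | $9$ | $O(k\log k\log^2n)$ | $O(k)$ |
| Theorem 1 | any symmetric dissimilarity | $(1+\varepsilon)\alpha$ | $O(\varepsilon^{-5}\Lambda^6)$ | $0$ |
| Theorem 2, given $h$ | any monotone loss | $(1+\varepsilon)\alpha$ | $O(h\varepsilon^{-2}\Lambda^3)$ | $0$ |

Table 1: Final-cost guarantees. The last two rows assume $\gamma=1$, hold for every $\alpha>0$, and compare with $\alpha$-approximation algorithms.

We have not optimized the logarithms, and for small $k$ at factor $9$ the earlier Euclidean bound is smaller. We also do not know whether the slack $1+\varepsilon$ can be removed.

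The main idea is to let the algorithm construct its own lower bound. It maintains polylogarithmically many sequences of selected points, each a hard input for every competitor. It may spend centers only in proportion to the length of these sequences, so its center complexity is nearly optimal by construction. The work lies in showing that this restriction is affordable: when the cost runs ahead of the benchmark, a sample of the offending points extends one of the sequences.

### 1.2. Related Work

**No-substitution setting.** The closest work is Bhattacharjee and Imola (2021), which builds on Bhattacharjee and Moshkovitz (2020). Our chains generalize their $(\alpha,k)$-sequences. Our sampling step resembles their sampling by inverse cluster size, with clusters replaced by classes of points of similar loss. Moshkovitz (2021) gives tight worst-case bounds for constant $k$ under a triangle-type inequality. Hess and Sabato (2020) and Hess et al. (2021) study random arrivals. We know of no earlier dataset-by-dataset guarantee in arbitrary order for general dissimilarities, or for Euclidean factors below $2$.

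**Arrival cost and subset selection.** Sampling in proportion to current loss goes back to Meyerson (2001), and was applied to $k$-means by Liberty et al. (2016). Bhaskara et al. (2019) use it for online column subset selection. Braverman et al. (2020) select $O(\frac k\varepsilon\log n\log^2\kappa)$ columns, where $\kappa$ is a condition number. Their selection also spans a good rank-$k$ approximation, whereas we measure distance to the whole span. Our lower bound for the span loss uses a log-determinant potential, as do Cohen et al. (2016).

**Instance optimality and compression.** Comparing algorithms on the worst ordering of each dataset is the order-oblivious instance optimality of Afshani et al. (2017). Buchbinder et al. (2025) compete with the optimal recourse on a given sequence, in a metric model where centers can be removed. The proof of Theorem 2 uses the sample-compression union bound of Littlestone and Warmuth (1986).

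## 2. Preliminaries

The stream $X=(x_1,\dots,x_n)$ is fixed before the algorithm draws its random bits. Repeated points count as distinct items. For a function $g$ on points, write $g(Y)=\sum_{y\in Y}g(y)$. Every benchmark is monotone, and
$$B(Y)+B(Y')\le B(Y\cup Y')\qquad\text{for disjoint }Y,Y'.\tag{1}$$
We call a quantity associated with time $t$ *predictable* if the random choices made before time $t$ determine it.

**Lower Bounds:** A *chain* is a sequence of distinct items $y_1,\dots,y_q$ such that
$$\ell(y_i,\{y_1,\dots,y_{i-1}\})>B(\{y_1,\dots,y_i\})\qquad\text{for all }i.$$
Let $\mathrm{Chain}(X)$ be the greatest length of a chain made of items of $X$, in any order.

Chains are not the only obstruction. Take $B=\frac32\mathcal L_1$ for Euclidean $1$-means, and let $X$ consist of $n$ points at mutual distance $1$. Then $B(Y)=\frac34(|Y|-1)$ for nonempty $Y$. Hence $\mathrm{Chain}(X)=2$, yet at least $n/4$ centers are needed. No single point is necessary here, but a fraction of the group is. The next definition captures this.

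**Definition 4** An *$\varepsilon$-ladder* is a sequence of distinct items, divided into consecutive blocks $Z_1,\dots,Z_q$ with radii $r_1,\dots,r_q\in(0,\infty)$, such that for every $i$:

1. each $y\in Z_i$ has loss at least $r_i$ with respect to the set of all its predecessors in the sequence;
2. $B(Z_1\cup\dots\cup Z_i)<(1-\varepsilon)r_i|Z_i|$.

Let $\mathrm{Ladder}_\varepsilon(X)$ be the greatest number of items in an $\varepsilon$-ladder made from $X$.

None of $\mathrm{Chain}$, $\mathrm{Ladder}_\varepsilon$ and $\mathrm{Comp}$ increases when we pass to a subset.

**Theorem 5** *For every monotone loss and benchmark, and every $\varepsilon\in(0,1)$:*

1. *$\mathrm{Opt}(X)\ge0.95\max(\mathrm{Chain}(X),\mathrm{Comp}(X))$.*
2. *$\mathrm{Opt}^{\mathrm{arr}}(X)\ge0.95\,\varepsilon\,\mathrm{Ladder}_\varepsilon(X)$.*
3. *For a symmetric dissimilarity loss, $\mathrm{Opt}(X)\ge0.95\,\varepsilon\,\mathrm{Ladder}_\varepsilon(X)$.*
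4. *For the span loss, $\mathrm{Opt}(X)=\Omega\big(\varepsilon\,\mathrm{Ladder}_\varepsilon(X)/\log^2(2n)\big)$.*

The proof is in Appendix A.

## 3. Algorithm Description

Until the last step of Section 4, assume that $\varepsilon\le1/10$ and that we know a power of two $N=2^J\ge\max(n,100/\varepsilon)$. Set
$$K=\lceil\log_{1+\varepsilon}(N/\varepsilon)\rceil,\qquad M=\lceil(2J+4)(J+1)/\varepsilon\rceil,$$
and let $Q$ be the least power of two that is at least $8(J+1)/\varepsilon$. For an integer $c\ge1$, let $\hat c$ be the least power of two that is at least $c$. The *levels* are $1,\frac12,\dots,\frac1N$.

**Algorithm Variables.** The algorithm keeps one chain $C$ and $K$ *lanes*. Each lane owns $M$ ladders of each level. It also has a state $(r,m,c,Z)$, consisting of a radius, a certified block size, a counter and a candidate block. A set $Z'$ *fits* a ladder $Y$ of the lane if
$$\hat B(Y\cup Z')<(1-\varepsilon)\,r\,|Z'|.$$

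**Algorithm 1: LadderCluster**

```
All sets and ladders start empty. Every lane starts with r = 0.
for t = 1, 2, ..., n:
 1   a_t ← ℓ(x_t, S); draw u_t uniformly from (0,1]
 2   if a_t = 0: continue
 3   if a_t > B̂(C ∪ {x_t}): select x_t; append it to C; continue
 4   i ← ⌊log_{1+ε} a_t⌋; route x_t to lane i mod K, with state (r,m,c,Z)
 5   if (1+ε)^i < r: continue
 6   if (1+ε)^i > r: (r,m,c,Z) ← ((1+ε)^i, 0, 0, ∅)
 7   if m = 0:                                         (probing step)
 8       if {x_t} fits a ladder of this lane of some level p ≥ u_t:
 9           select x_t; append {x_t} to one such ladder; m ← 1
10   else:                                             (sampling step)
11       c ← c + 1; if c − 1 is a power of two: Z ← ∅
12       p_t ← min(1, Qm/ĉ)
13       if u_t ≤ p_t:
14           select x_t; add it to Z
15           if |Z| ≥ 2m and Z fits a ladder of this lane of level p_t:
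16               append Z to one such ladder; m ← 2m; Z ← ∅
```

**Lanes.** We call $(1+\varepsilon)^i$ in line 4 the *radius* of $x_t$. Different radii in one lane differ by a factor of at least $N/\varepsilon$, so only the largest will matter. An *epoch* is a maximal period during which a lane keeps the same positive radius. Ladders persist across epochs.

**Probing Steps.** At the start of an epoch, the lane has no evidence that its radius requires centers. It selects a point only if that point alone extends a ladder.

**Sampling Steps.** After a successful probe, the lane samples at a rate of about $Qm/c$. It doubles $m$ whenever the sample supplies a block of size at least $2m$.

A *stage* consists of the sampling steps of an epoch that use the same pair $(m,\hat c)$ in line 12. Both numbers are nondecreasing powers of two in $[1,N]$, so an epoch has at most $2J+1$ stages. Within a stage the rate is constant, and $Z$ collects exactly the points selected in that stage.

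## 4. Proof of Theorem 1

Fix $g\in\mathcal G$, and put $w=\gamma g$ and $b=w(X)$. Then $\hat B(Y)\le w(Y)$ for every $Y$. The function $w$ appears only in the analysis.

### 4.1. Finding a Light Ladder

Fix a lane, and let $R$ be the set of points routed to it. Membership in $R$ is predictable. Define
$$W_t=\sum_{\text{levels }p}\ \sum_{s<t,\ x_s\in R}\frac{w(x_s)\,\mathbf 1[u_s\le p]}{p},\qquad W=W_{n+1}.$$

**Lemma 6** *We have $\mathbb EW=(J+1)\,\mathbb E\,w(R)$. Moreover, at the start of each time $t$ and for each level $p$, the lane has a ladder $Y$ of level $p$ with $w(Y)\le pW_t/M$.*

**Proof** The first claim follows from predictability and $\Pr[u_s\le p]=p$. For the second, the $M$ ladders of level $p$ are disjoint, and they contain only earlier points $x_s\in R$ with $u_s\le p$. Their total weight is therefore at most $pW_t$. ∎

### 4.2. Bounding the Approximation Factor

Every point that reaches line 4 has $a_t\le\hat B(C\cup\{x_t\})\le b$, so every radius that occurs is at most $b$. Call a power of $1+\varepsilon$ *relevant* if it lies in $(\varepsilon b/N,b]$. This is a deterministic condition. By the choice of $K$, each lane has at most one relevant radius, and no larger radius can occur in that lane. Thus all points of a relevant radius pass line 5 and belong to a single epoch.

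Fix a lane with relevant radius $r$. Put $\rho=(1-\varepsilon)r$, and define the *excess* of a point by
$$e(x)=\rho-w(x).$$
The excess may be negative. We treat the probing and sampling steps at radius $r$ separately.

**Lemma 7** *Let $P$ be the set of points that are probed at radius $r$ and not selected. Then $\mathbb E\,e(P)\le3\,\mathbb EW/M$.*

**Proof** Suppose $x_t$ is probed at radius $r$. Let $q_t$ be the largest level $p$ with $pW_t/M<e(x_t)$, and let $q_t=0$ if there is none. Both $q_t$ and $W_t$ are predictable.

If $u_t\le q_t$, the ladder $Y$ of level $q_t$ given by Lemma 6 satisfies
$$\hat B(Y\cup\{x_t\})\le w(Y)+w(x_t)<\rho,$$
so $x_t$ is selected. In particular, an unselected point has $q_t<1$. The maximality of $q_t$ then gives
$$e(x_t)\le(2q_t+1/N)\,W_t/M\qquad\text{for }x_t\in P.$$
The terms with $1/N$ sum to at most $W/M$. At most one probe in the epoch succeeds, so summing over all its probes gives
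$$\mathbb E\sum_tq_tW_t=\mathbb E\sum_t\mathbf 1[u_t\le q_t]\,W_t\le\mathbb EW.$$
The lemma follows. ∎

Let $D$ consist of the points handled by sampling steps at radius $r$, up to and including the last such step with $p_t<1$. If there is no such step, let $D=\emptyset$. Every unselected point of radius $r$ lies in $P\cup D$.

**Lemma 8** *$\mathbb E\,e(D)\le\varepsilon\rho\,\mathbb E|D|+(2J+1)\,\mathbb EW/M$.*

**Proof** The set $D$ is a union of stages. Consider one of them, with parameters $m,\hat c$ and rate $p$. Let $Z$ be the set of all points selected in it.

**Claim 1:** $e(Z)\le2m\rho+pW/M$.

If $|Z|\le2m$, this holds because $e\le\rho$. Otherwise let $Z^-$ be $Z$ without its last point. Then $|Z^-|\ge2m$, so line 15 tested $Z^-$. The stage continued, so $Z^-$ fitted no ladder of level $p$. Lemma 6 gives $\rho|Z^-|\le w(Z^-)+pW/M$. Hence $e(Z)\le\rho+pW/M$.

**Claim 2:** $m/p\le2|D|/Q$.

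Line 12 gives $m/p=\max(m,\hat c/Q)$, which does not decrease during the epoch. At the last point of $D$, the counter equals $|D|$ and the rate is below $1$. There the maximum equals $\hat c/Q\le2|D|/Q$.

Summing $e(Z)/p$ over at most $2J+1$ stages, we obtain
$$\sum_{x_t\in D}e(x_t)\frac{\mathbf 1[u_t\le p_t]}{p_t}\le(2J+1)\Big(\frac{4\rho|D|}Q+\frac WM\Big)\le\varepsilon\rho|D|+(2J+1)\frac WM.$$

It remains to show that the left side has expectation $\mathbb E\,e(D)$. This needs care, because membership in $D$ is not predictable. The left side minus $e(D)$ is
$$\sum_{x_t\in D}e(x_t)\Big(\frac{\mathbf 1[u_t\le p_t]}{p_t}-1\Big).$$
Terms with $p_t=1$ vanish, so we may extend the sum to all sampling steps at radius $r$. Being such a step is predictable, as is $p_t$. The sum therefore has mean zero. ∎

**Proposition 9** *The expected arrival cost of Algorithm 1 is at most $(1+7\varepsilon)\gamma B(X)$.*

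**Proof** Only unselected points that reach line 4 incur a cost. Those of irrelevant radius cost at most $N(1+\varepsilon)\varepsilon b/N\le2\varepsilon b$ in total.

In a lane with relevant radius $r$, let $F=P\cup D\subseteq R$. We have $\rho|F|=w(F)+e(P)+e(D)$. Lemmas 6, 7 and 8 give
$$\rho\,\mathbb E|F|\le\mathbb E\,w(R)+\varepsilon\rho\,\mathbb E|F|+\frac{(2J+4)(J+1)}M\,\mathbb E\,w(R).$$
Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. By the choice of $M$, we get $\rho\,\mathbb E|F|\le\kappa\,\mathbb E\,w(R)$. Each point of $F$ costs at most $(1+\varepsilon)r=\kappa\rho$, so these points have expected total cost at most $\kappa^2\,\mathbb E\,w(R)$.

The sets $R$ of different lanes are disjoint. The expected cost is therefore at most $(\kappa^2+2\varepsilon)b\le(1+7\varepsilon)b$. Finally, take the infimum over $g$. ∎

### 4.3. Bounding the Center Complexity

**Lemma 10** *The sequence $C$ is a chain, and every ladder maintained by the algorithm is an $\varepsilon$-ladder.*

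**Proof** Each of these sequences consists of selected points in order of arrival. For ladders, this holds because a lane builds only one block at a time. So the predecessors of a member $x_t$ were all in $S$ when it arrived, and its loss with respect to them is at least $a_t$. The remaining conditions follow from line 3, the definition of fitting, and $B\le\hat B$. ∎

**Proposition 11** *Algorithm 1 satisfies $\mathbb E|S|\le\mathrm{Chain}(X)+O(\varepsilon^{-3}J^6)\,\mathrm{Ladder}_\varepsilon(X)$.*

**Proof** Line 3 selects at most $\mathrm{Chain}(X)$ points.

Consider an epoch whose final value of $m$ is $m^*$. If $m^*=0$, it selects nothing. Otherwise it makes one successful probe, and its sampling probabilities sum to at most
$$\sum_{c\le N}\frac{Qm^*}c\le Q(J+1)m^*.$$
The last block that the epoch appended has at least $m^*$ points. Hence the sum of $m^*$ over all epochs is at most the total size of all ladders. By Lemma 10, this is at most $K(J+1)M\cdot\mathrm{Ladder}_\varepsilon(X)$.

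The expected number of sampled points equals the expected sum of the sampling probabilities. Therefore
$$\mathbb E|S|\le\mathrm{Chain}(X)+\big(1+Q(J+1)\big)K(J+1)M\cdot\mathrm{Ladder}_\varepsilon(X).$$
Now use $Q,K=O(J/\varepsilon)$ and $M=O(J^2/\varepsilon)$. ∎

**Putting it all together:** We first remove the knowledge of $N$. Let $N_0$ be the least power of two that is at least $100/\varepsilon$, and let $N_{i+1}=N_i^2$. Cut the stream into consecutive *phases* of lengths $N_0,N_1,\dots$, and run a fresh instance on each.

Keeping the centers of earlier phases can only lower the cost. By (1), the bound of Proposition 9 therefore holds for the whole stream. The values of $J$ double from phase to phase, and the last is $O(\log(2n/\varepsilon))$. So the bounds of Proposition 11 sum to
$$O\big(\varepsilon^{-3}\log^6(2n/\varepsilon)\big)\big(\mathrm{Chain}(X)+\mathrm{Ladder}_\varepsilon(X)\big).\tag{2}$$

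Now let $\varepsilon\in(0,1]$ be the parameter of Theorem 1. Run $\lceil12/\varepsilon\rceil$ independent copies of this procedure with parameter $\varepsilon/14$, and select a point if any copy does. Each copy has expected arrival cost at most $(1+\varepsilon/2)\gamma B(X)$. By Markov's inequality, its cost exceeds $(1+\varepsilon)\gamma B(X)$ with probability at most $1-\varepsilon/4$. The union costs no more than any copy, so it fails with probability at most $e^{-3}<0.05$. This proves part 1.

Part 2 follows by multiplying (2) by the number of copies and applying Theorem 5.

For part 3, each copy stores three numbers per lane, and labels each of its centers with the set that holds it. For each point, it evaluates the loss once and makes at most $1+(J+1)M$ oracle calls. ∎

## 5. Proof of Theorem 2

For a general loss, one later center may serve a whole block, so ladders no longer give lower bounds for final cost. We use only chains.

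Again assume first that $\varepsilon\le1/10$ and that $N=2^J\ge\max(n,100/\varepsilon)$ is known. In this section the levels are $1,\frac12,\dots,N^{-2}$, and
$$h'=h\big(\lfloor\log_{1+\varepsilon}(2N/\varepsilon)\rfloor+1\big),\qquad\sigma=(h'+2)\ln(N+1),\qquad M=\lceil16\sigma/\varepsilon\rceil.$$

**Algorithm 2: ChainCluster.** Keep $M$ initially empty chains of each level. When $x_t$ arrives, compute $a_t=\ell(x_t,S)$. Offer $x_t$ to each chain independently, with probability equal to the chain's level. If some chain $Y$ that receives the offer has $a_t>\hat B(Y\cup\{x_t\})$, select $x_t$ and append it to one such chain.

As in Lemma 10, these sequences are chains. Hence
$$|S|\le(2J+1)M\cdot\mathrm{Chain}(X)=O(h\varepsilon^{-2}J^3)\,\mathrm{Chain}(X).\tag{3}$$

Fix $w=\gamma g$ and $b=w(X)$ as before. If $b=0$, the chains of level $1$ accept every point of positive loss, and the cost is zero. So assume $b>0$, and define
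$$\theta(x)=(1+\varepsilon)w(x)+\varepsilon b/N.$$
The next lemma turns the bound on total loss in the definition of $\mathrm{Comp}$ into a bound for every point.

**Lemma 12** *Every $Y\subseteq X$ has a subset $T$ of size at most $h'$ such that $\ell(y,T)\le\theta(y)$ for all $y\in Y$.*

**Proof** Let $Y_0=Y$. Given $Y_i$, choose $T_i\subseteq Y_i$ of size at most $h$ with
$$\sum_{y\in Y_i}\ell(y,T_i)\le B(Y_i)\le\frac{\theta(Y_i)}{1+\varepsilon}.$$
Let $Y_{i+1}=\{y\in Y_i:\ell(y,T_i)>\theta(y)\}$. Then $\theta(Y_{i+1})\le\theta(Y_i)/(1+\varepsilon)$.

We have $\theta(Y_0)\le2b$, while every nonempty set has $\theta$-weight at least $\varepsilon b/N$. So $Y_i$ is empty after $h'/h$ rounds. Take $T$ to be the union of the $T_i$. ∎

**Proposition 13** *With probability at least $1-2/N^2$, the final cost of Algorithm 2 is at most $(1+4\varepsilon)\gamma B(X)$.*

**Proof** Call a chain of level $p$ *light* at time $t$ if the points offered to it before $t$ have $w$-weight at most $4pb$. By Markov's inequality, each chain stays light throughout with probability at least $3/4$, independently of the others. By Hoeffding's inequality, at least $M/2$ chains of every level stay light, except with probability $(2J+1)e^{-M/8}\le N^{-2}$.

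Let $q_t$ be the largest level $p$ with $w(x_t)+4pb<a_t$, and let $q_t=0$ if there is none. If $x_t$ is offered to a light chain of level $q_t$, it is selected. This always happens when $q_t=1$, so every unselected point satisfies
$$a_t\le w(x_t)+8q_tb+4b/N^2.\tag{4}$$
Let $\lambda_t$ be $q_t$ times the number of chains of level $q_t$ that are light at time $t$. It is predictable. Given the past, $x_t$ is left unselected with probability at most $e^{-\lambda_t}$.

For a fixed $T\subseteq X$, the set $V(T)=\{x\in X:\ell(x,T)>\theta(x)\}$ is deterministic. Successive conditioning gives
$$\mathbb E\prod_{x_t\in V(T)}e^{\lambda_t}\,\mathbf 1[x_t\text{ is not selected}]\le1.$$
Thus the probability that $V(T)\cap S=\emptyset$ and $\sum_{x_t\in V(T)}\lambda_t>\sigma$ is at most $e^{-\sigma}$. There are at most $(N+1)^{h'}$ sets $T$ of size at most $h'$. Except with probability $N^{-2}$, this event occurs for none of them.

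Suppose neither exception occurs. Apply Lemma 12 with $Y=S$ to obtain $T\subseteq S$ with $V(T)\cap S=\emptyset$. Then
$$\sum_{x_t\in V(T)}q_t\le\frac{2\sigma}M\le\frac\varepsilon8.$$
A point outside $V(T)$ has final loss at most $\theta(x)$, and a point inside $V(T)$ satisfies (4). The final cost is therefore at most
$$\theta(X)+\varepsilon b+4b/N\le(1+4\varepsilon)b.$$
Letting $g(X)$ decrease to $B(X)$ completes the proof. ∎

To prove Theorem 2, run Algorithm 2 with parameter $\varepsilon/10$ on the phases of Section 4. The failure probabilities sum to less than $0.05$, and (1) bounds the total cost. Summing (3) over the phases and applying Theorem 5 bounds the number of centers.

If $h$ is not given, store the stream. Before processing $x_t$, compute by exhaustive search the least power of two $h_t\ge\max(1,\mathrm{Comp}(\{x_1,\dots,x_t\}))$. Restart the instance whenever $h_t$ changes. The restart times are deterministic. Phase $i$ has at most $N_i$ pieces, so the failure probability is at most $\sum_i2/N_i<0.05$.

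Within a phase, the values of $h$ sum to at most $4\max(1,\mathrm{Comp}(X))$. Also, $\mathrm{Comp}(X)=0$ implies $\mathrm{Chain}(X)=0$. Hence
$$|S|\le O(\varepsilon^{-2}\Lambda^3)\,\mathrm{Comp}(X)\,\mathrm{Chain}(X)\le O(\varepsilon^{-2}\Lambda^3)\,\mathrm{Opt}(X)^2.\qquad∎$$

## 6. Proof of Theorem 3

In our construction, most points are served well by every later point. A few are served well by no other point, and they cannot be recognized on arrival.

Let $\Delta=\sqrt n\ln n$ and $I\subseteq\{1,\dots,n\}$. Define probability vectors $x_1,\dots,x_n$ on the coordinates $0,\dots,n$ as follows. For $1\le i\le n$, let
$$x_j(i)=\begin{cases}1/2&\text{if }i=j,\\ 1/(4n)&\text{if }i<j\text{ and }i\notin I,\\ e^{-\Delta}&\text{otherwise.}\end{cases}$$
Coordinate $0$ receives the remaining mass, which lies in $[1/4,1/2]$ for large $n$.

Merging all coordinates other than $i$ shows that every probability vector $z$ satisfies
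$$\mathrm{KL}(x_i\|z)\ge\tfrac12\ln\frac1{4z(i)}.\tag{5}$$
We use four facts.

- **(a)** $\mathrm{KL}(x_i\|x_j)\le\Delta$ for all $i,j$, since every entry is at least $e^{-\Delta}$.
- **(b)** If $i<j$ and $i\notin I$, then $\mathrm{KL}(x_i\|x_j)\le\frac12\ln(4n)\le\frac34\ln n$. Coordinates $i$ and $0$ contribute at most $\frac12\ln(2n)$ and $\frac12\ln2$, and $x_i\le x_j$ on the others.
- **(c)** If $i\in I$ and $j\ne i$, then $\mathrm{KL}(x_i\|x_j)\ge\Delta/4$, by (5).
- **(d)** Every subset $Y$ of size $t\ge1$ satisfies $\frac t2\ln\frac t4\le\mathcal L_1(Y)\le t\ln(n+1)$. The lower bound follows from (5) and Jensen's inequality. The upper bound uses the uniform vector as center.

**Claim 1:** $\mathrm{Opt}(X)\le|I|+12\sqrt n\,(1+\ln n)$.

Let $A=12\sqrt n$, and consider the following algorithm designed for $X$. It selects every $x_i$ with $i\in I$. It also selects the $t$-th arrival independently with probability $\min(1,A/t)$. Once it sees a repeated point or a point outside $X$, it selects that point and all later ones. On any ordering of $X$, its expected number of centers is within the claimed bound.

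Since $B$ is monotone, it suffices to check validity on streams of $t$ distinct points of $X$. For $t\le A$ the cost is zero. For $t>A$, fact (d) gives $B\ge t\ln n$. Each arrival is selected with probability at least $A/t$. So with probability at least $1-e^{-3}>0.95$, one of the $\lceil3t/A\rceil$ arrivals of largest index is selected.

In that case, at most $3t/A$ arrivals have an index above that of every center. By (a) they cost at most $\frac14t\ln n$ in total. By (b) the other points cost at most $\frac34t\ln n$. The algorithm is therefore valid.

**Claim 2:** For some $I$ with $|I|\le64\beta\sqrt n$, the given algorithm has $\mathbb E|S|\ge n/4$ on the order $x_1,\dots,x_n$.

Put each index in $I$ independently with probability $q=32\beta/\sqrt n$. The points $x_1,\dots,x_i$ depend only on $I\cap\{1,\dots,i-1\}$. So whether $i\in I$ is independent of the history up to and including the decision on $x_i$. The membership indicators of the skipped points, taken in order, can therefore be extended to an independent Bernoulli($q$) sequence.

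The first $\lceil n/2\rceil$ terms of this sequence have expected sum at least $16\beta\sqrt n$. By a Chernoff bound, their sum exceeds $8\beta\sqrt n$ with probability $1-o(1)$.

On the other hand, suppose the algorithm meets its cost guarantee. By (c) and (d), the number of skipped points with index in $I$ is at most $4\beta n\ln(n+1)/\Delta\le8\beta\sqrt n$.

So with probability at least $0.95-o(1)$, we have both $|S|\ge n/2$ and $|I|\le64\beta\sqrt n$. For some fixed $I$ of at most this size, $|S|\ge n/2$ holds with probability at least $1/2$. This proves Claim 2, and the two claims prove the theorem. ∎

## Appendix A. Proof of Theorem 5

A valid algorithm does not know when the stream ends. So on each prefix $Y$, its cost is at most $B(Y)$ with probability at least $0.95$. In each part below, we order $X$ so that the relevant chain, subset or ladder comes first.

**Part 1.** If the $i$-th point of a chain is not selected, its loss alone exceeds the benchmark of that prefix. Each point of the chain is therefore selected with probability at least $0.95$.

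For the second bound, begin with a subset $Y$ whose benchmark cannot be met with fewer than $\mathrm{Comp}(X)$ of its points. The algorithm selects at least that many with probability at least $0.95$.

**Part 2.** Each unselected point of a block $Z_i$ has arrival cost at least $r_i$. Suppose the algorithm meets the benchmark at the end of this block. Then fewer than $(1-\varepsilon)|Z_i|$ points of $Z_i$ are unselected. So the expected number of centers in $Z_i$ is at least $0.95\,\varepsilon|Z_i|$. Now sum over the blocks.

**Part 3.** Let $y\in Z_i$, and let $z$ be another item of $Z_1\cup\dots\cup Z_i$. The later of the two lies in $Z_i$, so symmetry gives $d(y,z)\ge r_i$. At the end of the block, each unselected point of $Z_i$ therefore still has loss at least $r_i$. The argument of part 2 applies.

**Part 4.** Let $T$ be the union of $\lceil\log_2(2n)\rceil$ independent runs of a valid algorithm. With probability at least $1/2$, on every prefix $Y$ the centers $T\cap Y$ have final cost at most $B(Y)$. Fix such an outcome.

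Consider a block $y_1,\dots,y_m$, and let $P$ be the union of the earlier blocks. Rescale the vectors and the benchmark so that the block has radius $1$. Let $\Pi_i$ be the projection onto the orthogonal complement of $\mathrm{span}\big(P\cup(T\cap\{y_1,\dots,y_i\})\big)$. Put
$$A_i=\sum_{j\le i}(\Pi_iy_j)(\Pi_iy_j)^\top,\qquad\Phi_i=\ln\det(\mathrm{Id}+A_i).$$
Then $\Phi_0=0$. The trace of $A_i$ is at most the cost on the prefix ending at $y_i$. By monotonicity of $B$, it follows that $\mathrm{tr}\,A_i<(1-\varepsilon)m$ for every $i$.

Suppose $y_i\notin T$. Then $A_i=A_{i-1}+vv^\top$, where $v=\Pi_{i-1}y_i$. The component of $v$ in the kernel of $A_{i-1}$ has squared length $\ell(y_i,P\cup\{y_1,\dots,y_{i-1}\})\ge1$. Hence
$$\Phi_i-\Phi_{i-1}=\ln\big(1+v^\top(\mathrm{Id}+A_{i-1})^{-1}v\big)\ge\ln2.$$

Suppose $y_i\in T$. Then $A_i=\Pi_iA_{i-1}\Pi_i$, and the range of $\Pi_i$ has codimension at most one in that of $\Pi_{i-1}$. By Cauchy interlacing, $\Phi$ drops by at most $\ln(1+\|A_{i-1}\|)\le\ln(1+m)$.

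Finally, $A_m$ has rank at most $m$, so concavity of the logarithm gives $\Phi_m\le m\ln(2-\varepsilon)\le m\ln2-\varepsilon m/2$. If $s$ points of the block lie in $T$, we conclude that
$$(m-s)\ln2-s\ln(1+m)\le m\ln2-\varepsilon m/2.$$
Thus $s\ge\varepsilon m/(2\ln(2n+2))$. Summing over the blocks, a single run selects in expectation at least
$$\frac{\varepsilon\,\mathrm{Ladder}_\varepsilon(X)}{4\lceil\log_2(2n)\rceil\ln(2n+2)}$$
points. ∎
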